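# The cost of a common reference in covariance adjustment for batch effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate batch effect is often corrected by whitening one batch and recoloring it with the covariance of a target batch. Lee, Dobbin and Ahn proposed doing so with factor-model estimates, so that the number of genes $p$ may exceed the sample size $n$. We determine how far the accuracy of this approach can be improved. We consider Gaussian factor models with bounded average gene variance, noise variances bounded above and below, and factors of strength at least $\lambda$. The worst-case mean squared error per gene is at least a constant times $\min\{1,p/(n(1+\lambda))\}$. This holds for every choice of whitening and recoloring matrices as functions of the respective covariances, and for every linear or nonlinear procedure. With observed factors, the Lee–Dobbin–Ahn estimator with floored residual variances attains the bound. The obstacle is the passage through a common reference: with $q$ observed factors, the same estimates recover the direct optimal transport adjustment with error $O(q^2/n)$, whatever $p$ and $\lambda$ are. For one factor of unrestricted strength, unit noise and $p\ge n$, the gap is between constant error and error of order $1/n$, even if the factor is unobserved. The lower bound rests on the Borsuk–Ulam theorem.

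**Keywords:** batch effect; factor model; minimax lower bound; optimal transport; whitening

## 1. Introduction

Gene expression data collected at different sites differ in their means and variances, and also in the correlations between genes. Gene-wise corrections [1] leave the last difference in place. Lee, Dobbin and Ahn [2] proposed multiplying a batch with covariance $\Sigma$ by an estimate of $\Sigma_*^{1/2}\Sigma^{-1/2}$, where $\Sigma_*$ is a target covariance. They estimated both covariances with the $q$-factor model of Fan, Fan and Lv [3], and gave a Frobenius error bound of $o_p\{(p^4q^5\log n/n)^{1/2}\}$. The same transformation was later used in domain adaptation [4].

That bound says little when $p$ is in the thousands and $n$ is in the hundreds. One might try a sharper analysis, a better estimator, or another of the many whitening transformations [5]. We show that a sharper analysis gives a much better rate, and that neither of the other changes can improve on this rate in the worst case. In particular, if weak factors are allowed, no whiten-and-recolor adjustment can be recovered with vanishing error unless $n/p\to\infty$. Yet the optimal transport map, which matches the two covariances equally exactly, can be recovered at a rate free of $p$.

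The two kinds of adjustment differ in path independence, the requirement that adjusting through an intermediate batch should give the same result as adjusting directly. Dance and Bloem-Reddy [6] and De Lara and Ganassali [7] study this property for counterfactual transport maps, including its link with a common reference distribution and its failure for optimal transport. We determine its cost in sample size for linear adjustments under a factor model. We know of no earlier lower bound of this kind.

There are several related results on estimating transport maps. Flamary, Lounici and Ferrari [8] analyze the linear optimal transport map for bounded spectra and $n\ge p$. Divol, Niles-Weed and Pooladian [9] treat, among other classes, maps that act on a low-dimensional subspace. Here the spectra can be of order $p$, the noise is heteroscedastic, and $p/n$ is unrestricted. Balakrishnan [10] gives examples where the optimal transport map is harder to estimate than some other valid map. Our separation goes in the opposite direction and holds against a whole family of maps. The fact that a weak factor cannot be located when $p\gg n$ is classical [11], and the Borsuk–Ulam theorem has been used for other impossibility results in learning theory [12].

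Section 2 defines the adjustments, the risk and the estimators. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Batch effect removal by covariance adjustment

### 2.1. Adjustment rules

We take all means to be zero. A *rule* is a measurable choice of a $p\times p$ matrix $T=T(\Sigma,\Sigma_*)$ satisfying $T\Sigma T^{\mathrm T}=\Sigma_*$. Under this rule, the ideal adjustment of an array $y$ is $Ty$. A rule is *two-stage* if

$$T(\Sigma,\Sigma_*)=R(\Sigma_*)W(\Sigma),\qquad W(\Sigma)\Sigma W(\Sigma)^{\mathrm T}=I,\qquad R(\Sigma_*)R(\Sigma_*)^{\mathrm T}=\Sigma_*. \tag{1}$$

We assume no continuity and no relation between $R$ and $W$. Examples are the *symmetric rule* $\Sigma_*^{1/2}\Sigma^{-1/2}$ of [2] and its Cholesky, principal component and correlation-based variants.

A rule is *path independent* if $T(\Sigma_2,\Sigma_3)T(\Sigma_1,\Sigma_2)=T(\Sigma_1,\Sigma_3)$ always holds. Taking $\Sigma_2=I$ shows that such a rule is two-stage. Path independence is automatic if, as in [2], each batch measures a batch-free specimen through an invertible linear map determined by the batch covariance.

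The *optimal transport rule* is the unique positive definite solution $\Theta$ of $\Theta\Sigma\Theta=\Sigma_*$:

$$\Theta(\Sigma,\Sigma_*)=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma_*\Sigma^{1/2})^{1/2}\Sigma^{-1/2}=\Sigma_*^{1/2}(\Sigma_*^{1/2}\Sigma\Sigma_*^{1/2})^{-1/2}\Sigma_*^{1/2}. \tag{2}$$

### 2.2. Factor model and risk

The source batch consists of $n$ independent pairs $(y_j,x_j)$ from the model

$$y=Bx+e,\qquad x\sim N(0,\Omega),\qquad e\sim N(0,D),$$

where $x$ and $e$ are independent, $\Omega$ is nonsingular and $D$ is diagonal. Thus $\Sigma=B\Omega B^{\mathrm T}+D$. An independent target batch of size $n$ follows a model of the same form, whose quantities are marked by a star.

A *procedure* returns adjusted arrays $\hat y_1,\dots,\hat y_n$. These may be arbitrary measurable functions of both batches, including the factors. Its risk for the rule $T$ is the mean squared error per gene,

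$$\frac1{np}\sum_{j=1}^n\mathrm E\,|\hat y_j-T(\Sigma,\Sigma_*)y_j|^2. \tag{3}$$

Each rule is therefore judged only against its own ideal output.

### 2.3. Covariance estimation

Let $Y$ and $X$ have columns $y_j$ and $x_j$. Following [2, 3], set

$$\hat B=YX^{\mathrm T}(XX^{\mathrm T})^{-1},\qquad \hat\Omega=XX^{\mathrm T}/n,\qquad \hat\Sigma=\hat B\hat\Omega\hat B^{\mathrm T}+\hat D. \tag{4}$$

The $j$th entry of the diagonal matrix $\hat D$ is the residual sum of squares of gene $j$ divided by $n$, raised to 1 if it is smaller. The floor is the lower bound on the noise variances assumed below. The *plug-in procedure* for a rule $T$ is $\hat y_j=T(\hat\Sigma,\hat\Sigma_*)y_j$.

## 3. Theoretical properties

Fix $M\ge10$. Let $1\le q\le p$, $n\ge2q+2$ and $0\le\lambda\le p$. We assume the following for each batch.

(i) The number of factors is between 1 and $q$.

(ii) $I\preceq D\preceq MI$ and $\operatorname{tr}\Sigma\le Mp$.

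(iii) If there are $k$ factors, the $k$th largest eigenvalue of $B\Omega B^{\mathrm T}$ is at least $\lambda$.

With $\lambda=0$ these are, up to scaling, a Gaussian version of assumptions (i)–(iii) of [2]. We do not use assumption (iv) of [2], which forces the estimated eigenvectors to equal the true ones up to sign.

Let $\mathcal R(T)$ be the minimax value of (3) over this class, and put

$$r=\min\Big\{1,\ \frac{p}{n(1+\lambda)}\Big\}.$$

Throughout, $c>0$ denotes an absolute constant and $C$ a constant depending only on $M$.

**Theorem 1 (Lower bound for all two-stage rules).** *Under (i)–(iii), every two-stage rule satisfies $\mathcal R(T)\ge cr$, and every rule satisfies $\mathcal R(T)\ge1/(80n)$. Both bounds already hold on the subclass with one factor, $D=D_*=I$, and all gene variances at most 10.*

For the symmetric rule the mechanism is easy to see. Let $u$ and $w$ be orthonormal, and take $\Sigma_*=I+puu^{\mathrm T}$ and $\Sigma=I+(u+w)(u+w)^{\mathrm T}$. Recoloring multiplies the single score

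$$u^{\mathrm T}\Sigma^{-1/2}y=u^{\mathrm T}y-\tfrac12(1-3^{-1/2})(u^{\mathrm T}y+w^{\mathrm T}y)$$

by $\sqrt{1+p}$. This score involves the direction $w$, which cannot be located when $n\ll p$.

Another rule might try to amplify only scores that are easy to estimate. However, $u$ and $-u$ define the same target. The Borsuk–Ulam theorem then forces the set of amplified directions to be too large for this to succeed.

**Theorem 2 (The symmetric rule attains the bound).** *Under (i)–(iii), the plug-in procedure for the symmetric rule has risk at most $Cr$. Hence $\inf_T\mathcal R(T)\asymp r$, where the infimum is over all two-stage rules.*

The proof also gives $\mathrm E\|\hat\Sigma_*^{1/2}\hat\Sigma^{-1/2}-\Sigma_*^{1/2}\Sigma^{-1/2}\|_F^2\le Cpr$. For Gaussian data and the floored estimator, this replaces the rate in [2].

**Theorem 3 (A dimension-free rate for optimal transport).** *Under (i) and (ii), the plug-in procedure for $\Theta$ has risk at most $Cq^2/n$.*

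For bounded $q$, this rate is the best possible among all rules, by Theorem 1. The next result shows that the separation does not depend on observing the factors.

**Theorem 4 (An unobserved factor).** *Suppose that each batch has one factor, $D=D_*=I$, (ii) holds, $p\ge2$ and $n\ge12$. There is a procedure using only the expression arrays whose risk for $\Theta$ is at most $C(1/n+1/p)$.*

Finally, approximate path independence is also costly. Let $\pi(T)$ be the supremum over the class of

$$p^{-1}\,\mathrm E\,|T(\Sigma,\Sigma_*)y-T(I,\Sigma_*)T(\Sigma,I)y|^2 .$$

**Corollary 1.** *Under (i)–(iii), every rule satisfies $\mathcal R(T)^{1/2}+\pi(T)^{1/2}\ge(cr)^{1/2}$.*

## 4. Discussion

For a bounded number of factors, requiring a common reference multiplies the best worst-case risk by a factor of order $\min\{n,p/(1+\lambda)\}$. The cost is bounded when every factor has strength of order $p$. When $p\ge n$ and factors of strength $p/n$ are allowed, the error does not vanish. Thresholding, shrinkage and nonlinear corrections cannot change this, since Theorem 1 covers all procedures.

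Theorems 3 and 4 concern a different ideal output, and do not recover the batch-free arrays in the model of [2]. Corollary 1 says that a change of goal is unavoidable: in this regime, any rule that can be learned must depend substantially on the route taken between batches.

The results have several limits.

- They are worst-case statements. The constant $c$ produced by our proof is very small and has not been optimized.
- We treat adjustment toward a target batch. Theorem 1 does not cover a pooled target, rules depending jointly on all the batches of a study, or ideal adjustments that transform $(y,x)$ jointly.
- Theorems 2 and 3 use observed factors satisfying the regression model, as does the theory in [2]. They do not cover factors computed as gene-group means.

We leave open the sharp dependence on $q$ in Theorem 3 and the extension of Theorem 4 to several factors.

## Appendix

We write $\|\cdot\|$ for the operator norm. For a random vector or matrix $Z$, put $\operatorname{Var}Z=\operatorname{sd}(Z)^2=\mathrm E\|Z-\mathrm EZ\|_F^2$. We use the following standard facts.

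- **Gaussian Poincaré inequality.** If $\xi\sim N(m,s^2I)$ and $f$ is Lipschitz, then $\operatorname{Var}f(\xi)\le s^2\,\mathrm E\|\nabla f(\xi)\|_F^2$.
- **Gebelein's inequality.** If $\xi,g$ are jointly Gaussian and standard with $\mathrm E\,\xi g^{\mathrm T}=I/2$, then $\operatorname{sd}(\mathrm E[f(g)\mid\xi])\le\frac12\operatorname{sd}f(g)$.
- **Borsuk–Ulam theorem.** Every odd continuous map $\mathbb S^k\to\mathbb R^k$ has a zero.
- **Gordon's inequality [13].** If $\mathcal S\subset\mathbb S^{p-1}$ is compact, $\Gamma$ is a standard Gaussian $k\times p$ matrix and $g\sim N(0,I_p)$, then $\mathrm E\min_{s\in\mathcal S}|\Gamma s|\ge\sqrt{k-1}-\mathrm E\max_{s\in\mathcal S}\langle g,s\rangle$.
- **Araki–Yamagami inequality [14].** For matrices of equal size, $\|(UU^{\mathrm T})^{1/2}-(U'U'^{\mathrm T})^{1/2}\|_F\le\sqrt2\|U-U'\|_F$.

**Setting of Lemmas 1 and 2.** Let $1\le\lambda\le p$ and fix a two-stage rule. Both batches have one standard normal factor and unit noise. The source loading is $b$ and the target loading is $\sqrt p\,u$, where

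$$b\in\sqrt{\lambda/p}\,[1,3]^p,\qquad u\in\mathcal U=\{u:|u|=1,\ \max_j|u_j|\le\sqrt{2/p}\}.$$

These models belong to the subclass in Theorem 1. Define

$$A_b=W(I+bb^{\mathrm T})^{\mathrm T},\qquad R_u=R(I+puu^{\mathrm T}),\qquad T_{u,b}=R_uA_b^{\mathrm T},\qquad \phi_u=\frac{R_u^{\mathrm T}u}{\sqrt{1+p}}.$$

Then $|\phi_u|=1$ and $\phi_{-u}=-\phi_u$. Let $K$ be the closed convex hull of the $\phi_u$; it is a symmetric subset of the unit ball. By (1),

$$|\phi|^2=|A_b\phi|^2+(b^{\mathrm T}A_b\phi)^2\ \text{ for all }\phi,\qquad \|A_b\|\le1,\qquad \|A_b\|_F^2\ge p-1. \tag{5}$$

Suppose that a bounded statistic $\hat y$ satisfies

$$\mathrm E|\Delta|^2\le p\epsilon^2\ \text{ for all }(u,b),\qquad \text{where }\Delta=\hat y-T_{u,b}y_1. \tag{6}$$

Let $h(t)=\max\{-1,\min(1,t/4)\}$ act coordinatewise, and put

$$\beta(\xi)=\sqrt{\lambda/p}\,\{2\cdot\mathbf 1+h(\xi)\},\qquad \tau=\tfrac14\sqrt{\lambda/p},\qquad \delta=\epsilon(1+\tau\sqrt{n+1}).$$

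The map $\beta$ is $\tau$-Lipschitz and takes values in the allowed set of source loadings.

**Lemma 1 (An estimable rule varies little).** *Assume (6), and let $\xi\sim N(m,s^2I)$ with $m$ arbitrary and $s\le1$. Then $\operatorname{sd}(A_{\beta(\xi)})\le\delta\sqrt p$, and $\operatorname{sd}(A_{\beta(\xi)}\phi)\le\delta$ for every $\phi\in K$.*

**Lemma 2 (Width of the amplified directions).** *Assume (6) with $\epsilon<1$ and $p\ge150$. For $g\sim N(0,I_p)$, we have $\mathrm E\max_{\phi\in K}\langle g,\phi\rangle\ge(0.7-2\epsilon)\sqrt p$.*

**Lemma 3 (Square root of the factor estimator).** *Under (i)–(iii), let $S=\Sigma^{1/2}$ and $\hat S=\hat\Sigma^{1/2}$. For every fixed vector $a$, we have $\mathrm E|(\hat S-S)S^{-1}a|^2\le Cr|a|^2$.*

**Lemma 4 (Perturbation of the transport rule).** *Put $\rho(\Sigma,\Sigma')^2=\operatorname{tr}(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma-2I)$. Let $U,U'$ have equal size, and let all arguments of $\Theta$ be positive definite.*

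*(a) If $\Sigma\succeq I$, then $\|\{\Theta(\Sigma,U'U'^{\mathrm T})-\Theta(\Sigma,UU^{\mathrm T})\}\Sigma^{1/2}\|_F\le\sqrt2\|\Sigma^{1/2}(U'-U)\|_F$.*

*(b) If $UU^{\mathrm T}\succeq I$, then $\|\{\Theta(U'U'^{\mathrm T},\Lambda)-\Theta(UU^{\mathrm T},\Lambda)\}U'\|_F\le\sqrt2\|\Lambda^{1/2}(U'-U)\|_F$.*

*(c) $\|\{\Theta(\Sigma,\Lambda')-\Theta(\Sigma,\Lambda)\}\Sigma^{1/2}\|_F\le\|\Lambda\|^{1/2}\rho(\Lambda,\Lambda')$.*

*(d) $\|\{\Theta(\Sigma',\Lambda)-\Theta(\Sigma,\Lambda)\}\Sigma'^{1/2}\|_F\le\|\Lambda\|^{1/2}\rho(\Sigma,\Sigma')$.*

Lemmas 1 and 2 give Theorem 1, Lemma 3 gives Theorem 2, and Lemma 4 gives Theorems 3 and 4. Lemma 1 combines a Cramér–Rao argument with the Poincaré inequality; a related use of that inequality appears in [15].

**Proof of Lemma 1.** Fix $u$. Write $e_i=y_i-bx_i$ and define $F(b)=\mathrm E_b[\hat y\,e_1^{\mathrm T}]$. Since $\mathrm E[y_1e_1^{\mathrm T}]=I$, we have $F(b)-T_{u,b}=\mathrm E[\Delta e_1^{\mathrm T}]$. Bessel's inequality gives $\|F(b)-T_{u,b}\|_F\le\epsilon\sqrt p$.

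Because $\hat y$ is bounded, we may differentiate under the integral. The derivative of the $k$th column of $F$ with respect to $b_j$ is $\mathrm E[\hat y\,s_{jk}]$, where

$$s_{jk}=x_1\big(e_{1j}e_{1k}-\mathbb 1\{j=k\}\big)+e_{1k}\sum_{i=2}^nx_ie_{ij}.$$

We have $\mathrm E[y_1s_{jk}]=0$, so $\hat y$ may be replaced by $\Delta$ in this derivative. For any matrix $a=(a_{jk})$,

$$\mathrm E\Big(\sum_{j,k}a_{jk}s_{jk}\Big)^2=\tfrac12\|a+a^{\mathrm T}\|_F^2+(n-1)\|a\|_F^2\le(n+1)\|a\|_F^2.$$

By duality, $\sum_j\|\partial F/\partial b_j\|_F^2\le(n+1)p\epsilon^2$. The Poincaré inequality for $F\circ\beta$ and the triangle inequality now give $\operatorname{sd}(T_{u,\beta(\xi)})\le\delta\sqrt p$.

The first claim follows from $A_b^{\mathrm T}=R_u^{-1}T_{u,b}$ and $\|R_u^{-1}\|\le1$. The second holds for $\phi=\phi_u$ because $A_b\phi_u=T_{u,b}^{\mathrm T}u/\sqrt{1+p}$. It extends to $K$ because $\phi\mapsto\operatorname{sd}(A_{\beta(\xi)}\phi)$ is a seminorm. □

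**Proof of Lemma 2.** Fix $b$ and let $z=A_b^{\mathrm T}y_1\sim N(0,I)$. Define $L(u)=\mathrm E_{u,b}[\hat yz^{\mathrm T}]$. This function is continuous, since $\hat y$ is bounded and the law of the target batch is continuous in total variation. Also $L(u)-R_u=\mathrm E[\Delta z^{\mathrm T}]$ has Frobenius norm at most $\epsilon\sqrt p$.

As $R_{-u}=R_u$, the odd continuous map

$$\psi(u)=\frac{\{L(u)+L(-u)\}^{\mathrm T}u}{2\sqrt{1+p}}$$

satisfies $|\psi(u)-\phi_u|\le\epsilon$. Thus $\mathcal S=\{\psi(u)/|\psi(u)|:u\in\mathcal U\}$ is a compact subset of the sphere, and each of its points is within $2\epsilon$ of $K$.

Let $k=\lfloor p/2\rfloor$. We construct an odd continuous map $\mathbb S^k\to\mathcal U$. For $a\in\mathbb S^k$, put $f_j(a)=\sum_{l=0}^ka_lj^l$ for $j=1,\dots,p$. At most $k$ of these numbers vanish. By compactness, the $(k+1)$th smallest of the $|f_j(a)|$ is at least some $t>0$ independent of $a$. Clip each $f_j(a)/t$ to $[-1,1]$. At least $p/2$ of the resulting coordinates equal $\pm1$, so normalizing gives a point of $\mathcal U$, as required.

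Composing with $\psi/|\psi|$ and applying the Borsuk–Ulam theorem shows that $\min_{s\in\mathcal S}|\Gamma s|=0$ for every $k\times p$ matrix $\Gamma$. Gordon's inequality therefore gives

$$\mathrm E\max_{s\in\mathcal S}\langle g,s\rangle\ge\sqrt{k-1}\ge0.7\sqrt p.$$

Replacing $\mathcal S$ by $K$ loses at most $2\epsilon\,\mathrm E|g|\le2\epsilon\sqrt p$. □

**Proof of Lemma 3.** We first record facts about (4) that are also needed later. The estimator is invariant under linear changes of $x$, so we take $\Omega=I$. We write $q$ for the actual number of factors in the batch.

Let $\mathcal E=Y-BX$. Then $\hat\Sigma=GG^{\mathrm T}+\hat D$, where

$$G=B\hat\Omega^{1/2}+N,\qquad N=n^{-1/2}\mathcal EX^{\mathrm T}(XX^{\mathrm T})^{-1/2}.$$

The columns of $N$ are independent $N(0,D/n)$ vectors, independent of $X$. Before flooring, the $j$th entry of $\hat D$ has law $D_{jj}\chi^2_{n-q}/n$ given $X$, and flooring can only move it closer to $D_{jj}$. With $\Sigma'=B\hat\Omega B^{\mathrm T}+D$, it follows that

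$$\mathrm E\,NN^{\mathrm T}=\frac qnD,\qquad \mathrm E(\hat D-D)^2\preceq\frac{3M^2q}nI,\qquad \mathrm E[\hat\Sigma\mid X]\preceq\Sigma'+I\preceq2\Sigma'. \tag{7}$$

Now let $|a|=1$. Since $\mathrm E\hat\Sigma\preceq2\Sigma$, we have $\mathrm E|\hat SS^{-1}a|^2\le2$. This proves the lemma with $r$ replaced by 1. It remains to prove it with $p/(n(1+\lambda))$ in place of $r$.

Put $J=YX^{\mathrm T}/n-B=G\hat\Omega^{1/2}-B$. Then

$$\hat\Sigma-\Sigma=(\hat D-D)+GN^{\mathrm T}+JB^{\mathrm T}, \tag{8}$$

and, for fixed $w$,

$$\mathrm E|Jw|^2=(|w|^2\operatorname{tr}\Sigma+|Bw|^2)/n\le2Mp|w|^2/n.$$

Solving $\hat S(\hat S-S)+(\hat S-S)S=\hat\Sigma-\Sigma$ gives

$$(\hat S-S)S^{-1}a=\int_0^\infty e^{-t\hat S}(\hat\Sigma-\Sigma)a_t\,dt,\qquad a_t=S^{-1}e^{-tS}a.$$

Both $a_t$ and its derivative $\dot a_t$ have length at most $e^{-t}$. We bound the $L^2$ norm of the contribution of each term in (8).

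The first term contributes at most $C\sqrt{q/n}$, by (7).

For the second term, $H=\hat S^{-1}G$ satisfies $\|H\|\le1$. Integration by parts gives

$$\int_0^\infty e^{-t\hat S}GN^{\mathrm T}a_t\,dt=HN^{\mathrm T}a_0+\int_0^\infty e^{-t\hat S}HN^{\mathrm T}\dot a_t\,dt,$$

whose $L^2$ norm is at most $2\sqrt{Mq/n}$.

The third term contributes at most $\sqrt{2Mp/n}\int_0^\infty|B^{\mathrm T}a_t|\,dt$. We have $\|B^{\mathrm T}S^{-1}\|\le1$. The singular values of $D^{-1/2}B$ are at least $\sqrt{\lambda/M}$, so

$$\|B^{\mathrm T}\Sigma^{-1}\|=\|(I+B^{\mathrm T}D^{-1}B)^{-1}B^{\mathrm T}D^{-1}\|\le\sqrt{M/(1+\lambda)}.$$

The top $q$ eigenvalues of $\Sigma$ are at least $1+\lambda$, and the others are at most $M$. Split $a$ along the corresponding invariant subspaces, and use the first norm bound on the top part and the second on the rest. This gives

$$|B^{\mathrm T}a_t|\le e^{-t\sqrt{1+\lambda}}+M(1+\lambda)^{-1/2}e^{-t}.$$

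The third term therefore contributes at most $C\sqrt{p/(n(1+\lambda))}$. Finally, $q(1+\lambda)\le\operatorname{tr}\Sigma\le Mp$, so the first two terms obey the same bound. □

**Proof of Lemma 4.** For positive definite $P,P'$ with eigenvalues $s_i,s_j'$, expand in the two eigenbases and use $|s_i-s_j'|/s_i\le|s_i^2-s_j'^2|/(s_is_j')$. This gives

$$\|P^{-1}(P'-P)\|_F\le\|P^{-1}(P'^2-P^2)P'^{-1}\|_F=\rho(P^2,P'^2). \tag{9}$$

Note that $\rho$ is invariant under a common congruence of its arguments.

For (a) and (c), write $\Lambda,\Lambda'$ for the two targets. Let $P=(\Sigma^{1/2}\Lambda\Sigma^{1/2})^{1/2}$, and define $P'$ likewise. By (2), the matrix to be bounded is $\Sigma^{-1/2}(P'-P)$. Part (a) follows from $\|\Sigma^{-1/2}\|\le1$ and the Araki–Yamagami inequality. Part (c) follows from (9) and $\|\Sigma^{-1/2}P\|=\|\Lambda\|^{1/2}$.

For (b) and (d), write $\Sigma,\Sigma'$ for the two sources. Let $P=(\Lambda^{1/2}\Sigma\Lambda^{1/2})^{1/2}$, and define $P'$ likewise. If $U'U'^{\mathrm T}=\Sigma'$, then (2) gives

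$$\{\Theta(\Sigma',\Lambda)-\Theta(\Sigma,\Lambda)\}U'=\Lambda^{1/2}P^{-1}(P-P')\,(P'^{-1}\Lambda^{1/2}U').$$

The last factor has orthonormal rows, so (d) follows from (9). If $\Sigma\succeq I$, then $P^2\succeq\Lambda$ and hence $\|\Lambda^{1/2}P^{-1}\|\le1$. The Araki–Yamagami inequality then gives (b). □

**Proof of Theorem 1.** It suffices to bound the risk of estimating $Ty_1$. Indeed, given a procedure, average over $j$ its $j$th output computed after interchanging source observations 1 and $j$. By convexity, this estimates $Ty_1$ with per-gene risk at most (3).

*The bound for all rules.* Fix the source model. Let the target have loading $\mathbf 1$, unit noise, and factor variance $t_0=1$ or $t_1=1+n^{-1/2}$. The two laws of the data have Kullback–Leibler divergence at most $1/4$, and hence total variation distance below $1/2$. Let $T_0,T_1$ be the two ideal adjustments. Conditioning on the source batch shows that the two mean squared errors sum to at least

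$$\tfrac14\mathrm E|T_1y_1-T_0y_1|^2\ge\tfrac14\big\{\sqrt{p(1+t_1)}-\sqrt{2p}\big\}^2\ge\frac p{40n}.$$

Thus $\mathcal R(T)\ge1/(80n)$.

*The bound for two-stage rules.* Since $r\le p/n$, the preceding bound settles the case $p<p_0:=2\cdot10^{12}$. Assume $p\ge p_0$. We may also assume $\lambda\ge1$, since raising $\lambda$ to 1 shrinks the class and changes $r$ by a factor of at most 2.

We use the setting of Lemmas 1 and 2. Projecting an estimator onto a large ball increases its worst-case risk by arbitrarily little, because $T_{u,b}y_1\sim N(0,I+puu^{\mathrm T})$. So we may assume (6).

Put $\eta^2=\delta^2+1/p$, and suppose for contradiction that $\eta\le10^{-6}$. Let $\xi,g$ be jointly Gaussian and standard with $\mathrm E\,\xi g^{\mathrm T}=I/2$. Write

$$b=\beta(\xi),\qquad A=A_b,\qquad \bar A=\mathrm EA,\qquad v=h(\xi)/\sqrt p.$$

Then $\mathrm Ev=0$ and $|v|\le1$. By (5) and Lemma 1,

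$$\|\bar A\|\le1,\qquad \operatorname{tr}(I-\bar A^{\mathrm T}\bar A)\le p\eta^2. \tag{10}$$

Let $\phi$ be the Euclidean projection of $w=\bar A^{\mathrm T}g/\sqrt p$ onto $K$. It is an odd, $p^{-1/2}$-Lipschitz function of $g$. Hence $\mathrm E\phi=0$, and the Poincaré inequality gives

$$\operatorname{cov}(\phi)\preceq I/p,\qquad \operatorname{cov}(\phi\mid\xi)\preceq I/p. \tag{11}$$

*Step 1: $\bar A\phi$ is correlated with the source loading.* The vector $w$ has the law of $(\bar A^{\mathrm T}\bar A)^{1/2}g/\sqrt p$. By (10), the latter is within $\eta$ of $g/\sqrt p$ in $L^2$. Lemma 2 therefore gives

$$\mathrm E\max_{\kappa\in K}\langle w,\kappa\rangle\ge0.7-3\eta\ge\tfrac12.$$

For every $\kappa\in K$ we have $|w-\phi|\le|w-\kappa/2|$, which implies $\langle w,\phi\rangle\ge\frac12\langle w,\kappa\rangle-\frac18$. Thus $\mathrm E\langle w,\phi\rangle\ge1/8$. Since $\mathrm E[\xi\mid g]=g/2$, it follows that $\mathrm E\langle\xi/\sqrt p,\bar A\phi\rangle\ge1/16$. Moreover, $\mathrm E|\xi/\sqrt p-4v|^2=\mathrm E(|\xi_1|-4)_+^2<10^{-5}$. Therefore

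$$\mathrm E\langle v,\bar A\phi\rangle\ge1/80. \tag{12}$$

*Step 2: $Z=(A-\bar A)\phi$ is nearly constant.* Given $g$, the vector $\phi\in K$ is fixed and $\xi\sim N(g/2,\frac34I)$. Lemma 1 gives $\operatorname{Var}(Z\mid g)\le\delta^2$. Given $\xi$, the matrix $A$ is fixed, so (11) and Lemma 1 give

$$\mathrm E\operatorname{Var}(Z\mid\xi)\le\mathrm E\|A-\bar A\|_F^2/p\le\delta^2.$$

Now decompose

$$Z=(Z-\mathrm E[Z\mid\xi])+\mathrm E\big[Z-\mathrm E[Z\mid g]\,\big|\,\xi\big]+\mathrm E\big[\mathrm E[Z\mid g]\,\big|\,\xi\big].$$

Applying Gebelein's inequality to the last term gives $\operatorname{sd}Z\le2\delta+\frac12\operatorname{sd}Z$. Hence $\operatorname{sd}Z\le4\eta$. Since $v$ is centered, (12) implies

$$\mathrm E\langle v,A\phi\rangle\ge1/80-4\eta. \tag{13}$$

*Step 3: exact whitening forbids this correlation.* By (10) and (11),

$$\mathrm E|\phi|^2-\operatorname{Var}(\bar A\phi)=\operatorname{tr}\{(I-\bar A^{\mathrm T}\bar A)\operatorname{cov}(\phi)\}\le\eta^2.$$

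The standard deviations of $A\phi$ and $\bar A\phi$ are at most 1 and differ by at most $4\eta$. Their variances thus differ by at most $8\eta$. The identity in (5) now gives

$$\mathrm E(b^{\mathrm T}A\phi)^2+|\mathrm E\,A\phi|^2=\mathrm E|\phi|^2-\operatorname{Var}(A\phi)\le9\eta.$$

Since $v=b/\sqrt\lambda-2\cdot\mathbf 1/\sqrt p$ and $\lambda\ge1$,

$$\mathrm E\langle v,A\phi\rangle\le\{\mathrm E(b^{\mathrm T}A\phi)^2\}^{1/2}+2|\mathrm E\,A\phi|\le\sqrt{45\eta}<0.007.$$

This contradicts (13).

Consequently $\eta>10^{-6}$, and $p\ge p_0$ gives $\delta^2\ge10^{-12}/2$. As $\delta^2\le2\epsilon^2(1+n\lambda/p)$, we conclude that $\epsilon^2\ge cr$. □

**Proof of Theorem 2.** Let $\hat{\mathcal E}=Y-\hat BX$, so that $YY^{\mathrm T}/n=GG^{\mathrm T}+\hat{\mathcal E}\hat{\mathcal E}^{\mathrm T}/n$. Changing the signs of any rows of $\hat{\mathcal E}$ preserves the joint law of $(X,G,\hat{\mathcal E})$ and leaves $\hat\Sigma$ unchanged. Averaging over the signs removes the off-diagonal entries of $\hat{\mathcal E}\hat{\mathcal E}^{\mathrm T}$. Hence, for any rule $T$ and $\hat T=T(\hat\Sigma,\hat\Sigma_*)$,

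$$\frac1n\sum_j\mathrm E|(\hat T-T)y_j|^2\le\mathrm E\|(\hat T-T)\hat\Sigma^{1/2}\|_F^2. \tag{14}$$

For the symmetric rule,

$$(\hat T-T)\hat S=(\hat S_*-S_*)S_*^{-1}S_*-\{(\hat S-S)S^{-1}S_*\}^{\mathrm T}.$$

Apply Lemma 3 to each column of $S_*$, once for each batch. The right side of (14) is then at most $Cr\operatorname{tr}\Sigma_*\le Cpr$. The Frobenius bound stated after the theorem follows because $\hat\Sigma\succeq I$. □

**Proof of Theorem 3.** Put $U=[B\hat\Omega^{1/2},D^{1/2}]$ and $\hat U=[G,\hat D^{1/2}]$. Then $UU^{\mathrm T}=\Sigma'\succeq I$ and $\hat U\hat U^{\mathrm T}=\hat\Sigma\succeq I$. By (7),

$$\mathrm E(\hat U-U)(\hat U-U)^{\mathrm T}\preceq C(q/n)I. \tag{15}$$

The quantity $\rho^2/2$ is the symmetrized Kullback–Leibler divergence between centered Gaussians. It cannot increase under $x\mapsto Bx+e$. The formula for the mean of an inverse Wishart matrix therefore gives

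$$\mathrm E\rho(\Sigma,\Sigma')^2\le\mathrm E\rho(I,\hat\Omega)^2\le\frac{q(q+1)}{n-q-1}\le\frac{4q^2}n. \tag{16}$$

The same statements hold for the target batch.

We bound the right side of (14) by changing the arguments of $\Theta$ in four steps:

$$(\hat\Sigma,\hat\Sigma_*)\to(\hat\Sigma,\Sigma_*')\to(\hat\Sigma,\Sigma_*)\to(\Sigma',\Sigma_*)\to(\Sigma,\Sigma_*).$$

Multiply each difference on the right by $\hat\Sigma^{1/2}$. The expected squared Frobenius norms are bounded as follows.

1. Lemma 4(a), (15) and independence of the batches give $C(q/n)\,\mathrm E\operatorname{tr}\hat\Sigma$.
2. Lemma 4(c) and (16) give $4\|\Sigma_*\|q^2/n$.
3. Lemma 4(b) and (15) give $C(q/n)\operatorname{tr}\Sigma_*$.
4. The last difference depends only on $X$. By (7), we may replace $\hat\Sigma$ by $2\Sigma'$. Lemma 4(d) and (16) then give $8\|\Sigma_*\|q^2/n$.

Each bound is at most $Cpq^2/n$. □

**Proof of Theorem 4.** Write $\Sigma=I+bb^{\mathrm T}$ and $\Sigma_*=I+aa^{\mathrm T}$. We describe the adjustment of $y_1$; the other arrays are treated symmetrically.

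Let $m=\lfloor(n-1)/2\rfloor$, and take two disjoint sets of $m$ source arrays that exclude $y_1$. Let $\hat b\hat b^{\mathrm T}$ be the best rank-one approximation to the sample covariance of the first set. Define $\hat a\hat a^{\mathrm T}$ in the same way from $m$ target arrays. Put $\hat\Lambda=I+\hat a\hat a^{\mathrm T}$ and $V=\operatorname{span}(\hat a,\hat b)$.

Let $\tilde\Sigma$ be block diagonal, equal on $V$ to the sample covariance of the second set projected onto $V$, and equal to the identity on $V^\perp$. The procedure returns $\Theta(\tilde\Sigma,\hat\Lambda)y_1$. Its risk is

$$p^{-1}\,\mathrm E\|\{\Theta(\tilde\Sigma,\hat\Lambda)-\Theta(\Sigma,\Sigma_*)\}\Sigma^{1/2}\|_F^2.$$

*Error of the principal components.* For the analysis, choose signs so that $\hat a^{\mathrm T}a\ge0$ and $\hat b^{\mathrm T}b\ge0$. Write the $m$ target arrays as $af^{\mathrm T}+\mathcal E$, with $f$ and $\mathcal E$ standard Gaussian. Their best rank-one approximation differs from $af^{\mathrm T}$ by a matrix of rank at most 2 and operator norm at most $2\|\mathcal E\|$. Expanding the Frobenius norm of this difference gives

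$$\big|\sqrt m\,\hat a-|f|a\big|^2\le8\|\mathcal E\|^2.$$

We have $\mathrm E\|\mathcal E\|^2\le C(p+m)$ and $\mathrm E(|f|/\sqrt m-1)^2\le2/m$. The same argument applies to $\hat b$, so

$$\mathrm E|\hat a-a|^2+\mathrm E|\hat b-b|^2\le C(1+p/n). \tag{17}$$

*Changing the target.* Write $\hat a=a'+w$, where $a'$ is the projection of $\hat a$ onto the span of $a$. Rotational invariance gives $\mathrm E\,ww^{\mathrm T}\preceq(p-1)^{-1}\mathrm E|w|^2I$. With the source held at $\Sigma$, Lemma 4(a) shows that replacing $\hat\Lambda$ by $I+a'a'^{\mathrm T}$ has expected squared cost at most

$$2\,\mathrm E|\Sigma^{1/2}w|^2\le C\,\mathrm E|w|^2.$$

Next let $s^2=1+|a|^2$ and $s'^2=1+|a'|^2$. Apply Lemma 4(c) with the smaller target in the role of $\Lambda$. Replacing $a'$ by $a$ then costs at most

$$\min(s,s')\,\frac{|s^2-s'^2|}{ss'}\le2|a-a'|.$$

*Changing the source.* Hold the target at $\hat\Lambda$. Let $b_V$ be the projection of $b$ onto $V$, and put $\Sigma_V=I+b_Vb_V^{\mathrm T}$. Since $\hat\Lambda$ is the identity on $V^\perp$, Lemma 4(b) shows that replacing $\Sigma$ by $\Sigma_V$ costs at most $\sqrt2|b-b_V|\le\sqrt2|b-\hat b|$.

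The remaining difference $H=\Theta(\tilde\Sigma,\hat\Lambda)-\Theta(\Sigma_V,\hat\Lambda)$ vanishes on $V^\perp$. The matrices $\Sigma$ and $\Sigma_V$ have the same compression to $V$, so Lemma 4(d) gives

$$\|H\Sigma^{1/2}\|_F^2=\|H\Sigma_V^{1/2}\|_F^2\le\|\hat\Lambda\|\,\rho(\tilde\Sigma,\Sigma_V)^2.$$

Given $\hat a$ and $\hat b$, the Wishart formula in dimension at most 2 bounds the mean of $\rho^2$ by $6/(m-3)$. Also $\mathrm E\|\hat\Lambda\|\le Cp$.

By (17), all four expected squared costs are at most $C(1+p/n)$. Dividing by $p$ proves the theorem. □

**Proof of Corollary 1.** The rule $T(I,\Sigma_*)T(\Sigma,I)$ is two-stage. Apply Theorem 1 to it and use the triangle inequality in $L^2$. □
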